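# Fitting Random Labels with One Hidden Layer: an N log N Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The training error of a neural network on pure noise is a basic measure of its capacity. Ariosto's thesis reports simulations in which this error, for one hidden layer of width $N$ and $P$ examples, appears to depend only on $P/N$, and it leaves the theory of this curve open.

We study the best achievable error for networks without biases, with Gaussian labels and inputs uniform on the sphere in fixed dimension $D\ge3$. The error tends to zero at every fixed $P/N$, and the correct scaling variable is $\kappa=P/(N\log N)$. For the activation $\mathrm{ReLU}^k$, among networks whose generalization error is at most $P^{o(1)}$, we prove that the optimal training error converges to
$$\exp\Big(-\frac{2(D-2)}{(k+2)\,\kappa}\Big).$$
Without the restriction on the generalization error, this curve is an upper bound, and the curve with $k+2$ replaced by $1$ is a lower bound. For widths $N=P^{o(1)}$ we obtain the sharp constant with no restriction.

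As a consequence, the generalization gap of globally trained networks can exceed the mean-field bound $2N/P$ by a factor of order $\log P$, even for a noiseless teacher and far more examples than weights.

## 1 Introduction

### 1.1 Motivation

Statistical mechanics describes a large network through a few ratios of its dimensions. The ratio $\alpha=P/N$ plays this role twice in the thesis [Ari25].

- The data-dependent chapter, based on [PAP+23], trains one-hidden-layer networks of several widths on Gaussian labels at fixed input dimension. The training errors collapse onto one function of $\alpha$. The thesis asks for a theory of this phase, in which the network no longer interpolates.
- The data-averaged chapter, based on [APG+22], derives the bound $2/\alpha$ on the normalized generalization gap for frozen features. It then argues that the bound persists when all layers are trained.

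How far can these two statements be pushed when training reaches the global optimum? Both depend on how much noise $N$ neurons can absorb, and we compute this quantity.

### 1.2 Organization and main results

The answer has a geometric reading. A group of $k+2$ almost parallel neurons can cancel everywhere outside a thin slab, and about $P^{D-1}$ slabs can be told apart by the data. Choosing $m=\lfloor N/(k+2)\rfloor$ of them stores
$$H=m\log(P^{D-1}/m)$$
nats about the labels. Shannon's rate–distortion function for a Gaussian source then suggests the training error $e^{-2H/P}$.

**Section 2** reviews earlier work and states the results.

**Section 3** proves that this error is attained.

**Section 4** proves that no network does better to leading order, provided that either its width, or the ratio of its population norm to its empirical norm, is $P^{o(1)}$. For ReLU, such networks can use only one third of the entropy of their activation patterns.

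**Section 5** returns to the two statements of the thesis. Technical steps are marked *Details*.

## 2 Capacity & Random Labels

### 2.1 From storage capacity to training error

**Interpolation.** Baum [Bau88] stores $P$ binary labels with about $P/D$ threshold units, arranged in pairs that cut out thin slabs. Bubeck, Eldan, Lee and Mikulincer [BELM20] interpolate real labels with $4\lceil P/D\rceil$ ReLUs. For exact interpolation of real labels, parameter counting shows that this order is optimal.

**Counting.** Cover's theorem [Cov65] gives capacity bounds of order $ND\log N$ [MD89, BHLM19]. Sakurai [Sak93] attains this order on specially designed inputs. The sharp entropy estimates of Siegel and Xu [SX21] concern networks with bounded weight norm, which we do not assume.

**Fitting noise.** The closest results are those of Hagiwara et al. [HHT+01], Fukumizu [Fuk03], and Hagiwara and Fukumizu [HF08]. They show that a fixed number of redundant units can reduce the total loss by an amount of order $\log P$. Such a gain can be obtained by fitting the largest labels. That mechanism is insufficient at $N\asymp P/\log P$, where the $O(N)$ largest labels carry a vanishing share of the loss.

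To our knowledge, neither the limiting curve nor the constant $1/(k+2)$ below appears in the literature.

### 2.2 Setting

Fix integers $D\ge3$ and $k\ge0$. Let $\sigma(t)=t^k$ for $t>0$ and $\sigma(t)=0$ otherwise, so that $k=0$ is the threshold unit and $k=1$ is ReLU. The class $\mathcal F$ consists of the networks
$$f(x)=\sum_{i=1}^N v_i\,\sigma(w_i\cdot x),\qquad v_i\in\mathbb R,\quad w_i\in\mathbb R^D .$$
The inputs $X=(x_1,\dots,x_P)$ are independent samples from the uniform probability measure $\rho$ on the unit sphere. The labels $y\sim\mathcal N(0,I_P)$ are independent of $X$.

We write $\mathbf f=(f(x_\mu))_{\mu\le P}$ and $\|f\|_P=|\mathbf f|/\sqrt P$, and $\|f\|_\rho$ for the norm in $L^2(\rho)$. The training and generalization errors are
$$\epsilon_t(f)=|y-\mathbf f|^2/P,\qquad \epsilon_g(f)=1+\|f\|_\rho^2 .$$

**Definition (Gain).** For a class $\mathcal C$ closed under scalar multiplication,
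$$G(\mathcal C)=|y|^2-P\inf_{f\in\mathcal C}\epsilon_t(f)=\sup_{f\in\mathcal C,\ \mathbf f\ne0}\frac{\langle y,\mathbf f\rangle^2}{|\mathbf f|^2},$$
with an empty supremum equal to $0$.

**Definition (Tame networks).** $\mathcal F_B=\{f\in\mathcal F:\|f\|_\rho\le B\|f\|_P\}$.

Throughout,
$$d=D-1,\quad n=k+2,\quad L=\log P,\quad m=\lfloor N/n\rfloor,\quad \lambda=\log(P^d/m),\quad H=m\lambda,$$
$$\Psi(J)=P\,(1-e^{-2J/P}).$$
All limits are taken as $P\to\infty$, and "with high probability" means with probability tending to one.

### 2.3 Train and generalization error

**Theorem 2.1.** Let $k+2\le N=O(P/\log P)$. The following hold with high probability.

1. For any sequence $2\le B=P^{o(1)}$, we have $G(\mathcal F_B)=(1+o(1))\Psi(H)$.
2. If $N=P^{o(1)}$, then $G(\mathcal F)=(2+o(1))\,(D-1)\big\lfloor \tfrac N{k+2}\big\rfloor\log P$.
3. In all cases, $(1-o(1))\Psi(H)\le G(\mathcal F)\le(1+o(1))\Psi\big(N\log(P^d/N)\big)$.

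**Corollary 2.2 (The limiting curve).** Let $P/(N\log N)\to\kappa\in(0,\infty)$ and $6\le\Lambda=P^{o(1)}$. In probability,
$$\inf\{\epsilon_t(f):f\in\mathcal F,\ \epsilon_g(f)\le\Lambda\}\longrightarrow\exp\Big(-\frac{2(D-2)}{(k+2)\kappa}\Big).$$
With high probability, the unconstrained infimum lies between $e^{-2(D-2)/\kappa}-o(1)$ and this limit plus $o(1)$.

**Corollary 2.3 (The proportional regime).** Let $P/N\to\alpha\in(0,\infty)$. Let the inputs be uniform on the sphere or standard Gaussian, and let the activation be $\sigma$ or $\operatorname{erf}$. Then the infimum of the training error on Gaussian labels tends to $0$ in probability.

**Corollary 2.4 (The generalization gap).** Let $5\le N=o(P/\log P)$. Let $\hat f$ be a width-$N$ network whose training error is within $1/P$ of the infimum. Let $\Delta\epsilon$ be the expected difference between its test and training mean squared errors.

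- (a) For ReLU, spherical inputs and a linear teacher with independent Gaussian label noise of fixed variance $\varsigma^2>0$,
$$\Delta\epsilon\ge(2-o(1))\,\varsigma^2\Big\lfloor\frac{N-2}3\Big\rfloor\frac{\log(P^{D-1}/N)}P .$$
- (b) For $\operatorname{erf}$ and standard Gaussian inputs, there is a fixed noiseless teacher with unit second moment for which
$$\Delta\epsilon\ge(2-o(1))\Big\lfloor\frac N2\Big\rfloor\frac{\log(P^{D-1}/N)}P .$$

**Details: conventions.** Sections 3 and 4 assume $n\le N=O(P/L)$ and $P$ large. Then $L\le\lambda\le dL$ and $\Psi(H)\asymp H\asymp NL$. Constants $c,C>0$ depend only on $D$, $k$ and the bound on $NL/P$.

For unit vectors put $\operatorname{dist}(w,w')=\min|w\pm w'|$, and let $\Sigma(w,t)=\{x:|w\cdot x|\le t\}$ be a slab. Since $d\ge2$,
$$\rho(\Sigma(w,t))\le Ct,\qquad \rho(\Sigma(w,t)\cap\Sigma(w',t))\le\frac{Ct^2}{\operatorname{dist}(w,w')},\qquad \rho\{w':\operatorname{dist}(w,w')\le t\}\le Ct^d.\tag{1}$$

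When $k=0$ we may assume that no input lies on the hyperplane of a neuron. Almost surely the inputs on any such hyperplane are linearly independent, so a small tilt moves them all to its negative side. This leaves $\mathbf f$ unchanged and changes $\|f\|_\rho$ arbitrarily little.

## 3 Planted approach: reaching the curve

We generate labels from a random network and show that they are almost pure noise. The geometrically decreasing amplitudes and the successive decoding come from sparse superposition codes [JB14, VST14]. The principle that the output of a good code is close to Gaussian is due to Shamai and Verdú [SV97], and Polyanskiy and Verdú [PV14] combined it with transport inequalities. Here the codewords are not independent Gaussian vectors: they must be made of neurons evaluated on low-dimensional inputs.

### 3.1 Thin ridges

Let $\delta=L^5/P$. For an orthonormal pair $(w,u)$, define the *ridge*
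$$h_{w,u}(x)=\delta^{-k}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\sigma\big((w-j\delta u)\cdot x\big).$$
It uses $n$ neurons. A difference of order $k+1$ annihilates polynomials of degree $k$, so the ridge vanishes outside $\Sigma(w,(k+1)\delta)$. Inside this slab it is bounded by $C$. It is at least $4^{-k}$ where $u\cdot x\ge\frac12$ and $\delta/4\le w\cdot x<\delta/2$. Thus $\eta=\|h_{w,u}\|_\rho^2\asymp\delta$, and $\eta$ does not depend on $(w,u)$.

Let $\mathcal R\subset\mathcal F_2$ be the class of linear combinations of $m$ ridges that satisfy $\|f\|_\rho\le2\|f\|_P$. The next proposition gives all the lower bounds in Theorem 2.1.

**Proposition 3.1.** With high probability, $G(\mathcal R)\ge(1-o(1))\Psi(H)$.

A *random ridge* is $\phi=\pm h_{w,u}/\sqrt{P\eta}$, with a uniform pair $(w,u)$ and an independent fair sign, both independent of $X$. We have $\|\phi\|_\rho^2=1/P$ and $\phi(x)^2\le CL^{-5}$. By rotation invariance, $\mathbb E\phi(x)^2=1/P$ for every $x$.

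**Lemma 3.2.** Let $\phi,\phi'$ be independent random ridges. Put $\Omega=P\int|\phi\phi'|\,d\rho$ and $W=\mathbb E[\langle\boldsymbol\phi,\boldsymbol\phi'\rangle^2\mid X,\phi]$. Then:

- (a) $\mathbb E(|\boldsymbol\phi|^2-1)^2\le CL^{-5}$;
- (b) $\mathbb E\Omega^2=o(1/P)$ and $\mathbb E|PW-1|\to0$;
- (c) $\mathbb P(|\langle\boldsymbol\phi,\boldsymbol\phi'\rangle|>L^{-2})\le CL^{8d}P^{-d}$.

**Details: proof.** Given $\phi$, the quantity $|\boldsymbol\phi|^2$ is a sum of independent terms in $[0,CL^{-5}]$ with total mean $1$. This proves (a).

By (1), $\Omega\le C\min(1,\delta/\operatorname{dist}(w,w'))$. Integrating over $w'$ gives $\mathbb E\Omega^2\le C\delta^2L=o(1/P)$. Expand $W$ as a sum over pairs of inputs. The diagonal terms add up to $|\boldsymbol\phi|^2/P$. The remaining sum has expected absolute value at most $\mathbb E\Omega^2$. This proves (b).

The event $\operatorname{dist}(w,w')\le\delta L^3$ has probability at most $CL^{8d}P^{-d}$. Outside it, the intersection of the two supports contains at most $CL^2$ inputs on average. By Chernoff's bound it contains at most $C'L^2$ inputs, except with probability $e^{-L^2}$. In that case $|\langle\boldsymbol\phi,\boldsymbol\phi'\rangle|\le CL^{-3}$. This proves (c). ∎

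### 3.2 Planted labels

For $1\le j\le m+1$ set $\tau_j=e^{-(j-1)\lambda/P}$, and write $\tau=\tau_{m+1}=e^{-H/P}\ge c$. For $j\le m$ define $c_j>0$ by
$$c_j^2=P(\tau_j^2-\tau_{j+1}^2)=(2-o(1))\lambda\tau_j^2,\qquad\text{so that}\qquad\sum_jc_j^2=\Psi(H).$$
Take independent random ridges $\phi_1,\dots,\phi_m$ and an independent $Z\sim\mathcal N(0,I_P)$. Put
$$f_*=\sum_jc_j\phi_j,\qquad R_j=\sum_{i\ge j}c_i\boldsymbol\phi_i+\tau Z,\qquad Y=R_1=\mathbf f_*+\tau Z .$$

**Lemma 3.3.** The conditional mutual information satisfies $I(\phi_1,\dots,\phi_m;Y\mid X)\ge(1-o(1))H$.

**Details: proof.** By the chain rule and independence, the left side equals $\sum_jI(\phi_j;R_j\mid X)$. We bound each term using a hypothesis test. All estimates are uniform in $j$.

Fix $0<\gamma<1/8$. Call $\phi$ *good* if $\big||\boldsymbol\phi|^2-1\big|\le\gamma$ and $PW\le1+\gamma$. The test accepts $\phi$ if it is good and
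$$\langle\boldsymbol\phi,R_j\rangle\ge(1-2\gamma)c_j.$$

*The true ridge.* By Lemma 3.2, $\phi_j$ is good with high probability. Moreover,
$$\langle\boldsymbol\phi_j,R_j\rangle=c_j|\boldsymbol\phi_j|^2+\langle\boldsymbol\phi_j,R_{j+1}\rangle .$$
The last term has second moment at most $1+o(1)$, while $c_j\ge c\sqrt L$. So $\phi_j$ is accepted with probability $p_1=1-o(1)$.

*A fresh independent ridge $\phi$.* Condition on $X$ and on a good $\phi$. For $i\ge j$, let $\xi_i=\langle\boldsymbol\phi,\boldsymbol\phi_i\rangle$ if this number has modulus at most $L^{-2}$, and let $\xi_i=0$ otherwise. The $\xi_i$ are independent and symmetric, with variance at most $(1+\gamma)/P$.

Take $t=c_j/\tau_j^2$. Then $|tc_i\xi_i|\le C/L$, so
$$\mathbb Ee^{tc_i\xi_i}=\mathbb E\cosh(tc_i\xi_i)\le\exp\big((1+2\gamma)t^2c_i^2/(2P)\big).$$
Since $\tau^2+\sum_{i\ge j}c_i^2/P=\tau_j^2$, it follows that
$$\mathbb E\exp\Big(t\sum_{i\ge j}c_i\xi_i+t\tau\langle\boldsymbol\phi,Z\rangle\Big)\le\exp\big((1+2\gamma)t^2\tau_j^2/2\big).$$
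Apply Markov's inequality, and remove the truncation with Lemma 3.2(c). The acceptance probability $p_0$ satisfies
$$p_0\le e^{-(1-6\gamma)c_j^2/(2\tau_j^2)}+CL^{8d}\,mP^{-d}\le e^{-(1-8\gamma)\lambda},$$
because $mP^{-d}=e^{-\lambda}$ and $\lambda\ge L$.

Data processing for relative entropy gives $I(\phi_j;R_j\mid X)\ge p_1\log(1/p_0)-\log2$. Sum over $j$ and let $\gamma\to0$. ∎

### 3.3 From planted labels to pure noise

We now prove Proposition 3.1. Let $K(X)$ be the relative entropy of the law of $Y$ given $X$ with respect to $\mathcal N(0,I_P)$. Given the ridges as well, $Y$ has law $\mathcal N(\mathbf f_*,\tau^2I_P)$. Also $\mathbb E|\mathbf f_*|^2=P(1-\tau^2)$. Hence
$$I(\phi_1,\dots,\phi_m;Y\mid X)+\mathbb EK(X)=\tfrac12\big(\mathbb E|\mathbf f_*|^2+P\tau^2-P-P\log\tau^2\big)=H .$$
Lemma 3.3 therefore gives $\mathbb EK(X)=o(H)$.

Next, both $|\mathbf f_*|^2/\Psi(H)$ and $P\|f_*\|_\rho^2/\Psi(H)$ tend to $1$ in probability. For the diagonal terms this follows from Lemma 3.2(a) and from $\|\phi\|_\rho^2=1/P$. Thanks to the independent signs, the off-diagonal parts have second moments at most $2\mathbb EW$ and $2\mathbb E\Omega^2$, which tend to zero. In particular $f_*\in\mathcal R$ with high probability.

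For fixed $X$, the function $S(z)=\sup_{f\in\mathcal R,\,\mathbf f\neq0}\langle z,\mathbf f\rangle/|\mathbf f|$ is $1$-Lipschitz. With high probability,
$$S(Y)\ge|\mathbf f_*|+\tau\langle Z,\mathbf f_*\rangle/|\mathbf f_*|=(1-o(1))\sqrt{\Psi(H)} .$$

Talagrand's inequality [Tal96] states that a law with relative entropy $K$ with respect to $\mathcal N(0,I_P)$ can be coupled to it with mean squared distance at most $2K$. Applying it for each $X$ gives, for any $\gamma>0$,
$$\mathbb P\Big(S(y)<(1-2\gamma)\sqrt{\Psi(H)}\Big)\le\mathbb P\Big(S(Y)<(1-\gamma)\sqrt{\Psi(H)}\Big)+\frac{2\,\mathbb EK(X)}{\gamma^2\Psi(H)}\longrightarrow0 .$$
Since $G(\mathcal R)=S(y)^2$, the proposition follows. ∎

## 4 Counting approach: an asymptotic bound

### 4.1 Activation patterns

**Lemma 4.1.** Let $J\asymp NL$. Consider at most $e^J$ subspaces of $\mathbb R^P$, each of dimension at most $CN$, chosen independently of $y$. With high probability, every unit vector $\mathbf g$ in their union satisfies $\langle y,\mathbf g\rangle^2\le(1+o(1))\Psi(J)$.

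**Details: proof.** For a fixed unit vector $\mathbf g$, the Gaussian tail bound gives
$$\mathbb P\big(|\langle y,\mathbf g\rangle|\ge t|y|\big)\le\mathbb E\exp\Big(-\frac{t^2\chi^2_{P-1}}{2(1-t^2)}\Big)=(1-t^2)^{(P-1)/2}.$$
Take a $1/L$-net of the unit sphere of each subspace. Together the nets have at most $e^J(3L)^{CN}=e^{(1+o(1))J}$ points. Choose $t$ so that the union bound over this many points equals $1/L$. Then $t^2|y|^2=(1+o(1))\Psi(J)$ with high probability. Passing from the nets to the spheres costs a factor $(1-1/L)^{-2}$. ∎

The *pattern* of $w$ is $A_w=\{\mu:w\cdot x_\mu>0\}$. On $q\ge1$ points there are at most $Cq^d$ patterns [Cov65]. For a set $\mathcal A$ of patterns, let $V(\mathcal A)$ be the span of the vectors $(p(x_\mu)\mathbf 1_A(\mu))_\mu$, where $p$ is a homogeneous polynomial of degree $k$, and $A\in\mathcal A$ or $A=\{1,\dots,P\}$. Its dimension is at most $C(|\mathcal A|+1)$.

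Every $\mathbf f$ belongs to some $V(\mathcal A)$ with $|\mathcal A|\le N$. There are at most $(CP^d/N)^N$ such sets, so Lemma 4.1 proves the upper bound in Theorem 2.1(3). The same argument shows that, with high probability,
$$|\langle y,\mathbf e\rangle|\le C\sqrt H\,|\mathbf e|\qquad\text{for all }\mathbf e\in V(\mathcal A),\ |\mathcal A|\le2N.\tag{2}$$

This count pays for the exact position of every neuron. We will show that it suffices to pay for one neuron in $k+2$.

### 4.2 Clusters of neurons

In case (1) of Theorem 2.1, $B$ is given. In case (2), set $B=N^{k+1}$. In both cases put
$$\theta=(LB)^{-4},\qquad s_0=\theta^{-2}/P,\qquad\text{so that}\quad\log(1/\theta)=o(L).$$

Replacing $w_i$ by $-w_i$ and $v_i$ by $(-1)^{k+1}v_i$ changes $f$ by a homogeneous polynomial of degree $k$. We may therefore write, on the inputs and almost everywhere,
$$f=p+\sum_iv_i\,\sigma(w_i\cdot x).\tag{3}$$
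Here $p$ is such a polynomial, the $w_i$ are at most $N$ unit vectors that are distinct up to sign, and we may choose their signs freely. Balls are closed and refer to $\operatorname{dist}$.

Let $r_i$ be the least radius of a ball around $w_i$ that contains at least $n$ neurons, capped at $1/2$. The $k+2$ balls around $w_i$ with radii $\theta^jr_i/2$, for $0\le j\le k+1$, each contain between $1$ and $k+1$ neurons. Two consecutive ones therefore contain the same neurons. So there is a scale
$$s_i\in[\theta^kr_i/2,\ r_i/2]$$
such that the set $Q_i$ of neurons within $s_i$ of $w_i$ lies within $\theta s_i$ of $w_i$.

If $Q_i$ meets $Q_j$ and $s_j\le s_i$, then $Q_j$ lies within $3\theta s_i$ of $w_i$, so $Q_j\subset Q_i$. The maximal sets $Q_i$ thus partition the neurons. We call them *clusters*.

For each cluster $Q$, choose $i$ with $Q=Q_i$ and put $w_Q=w_i$ and $s_Q=s_i$. Orient its neurons so that $|w_j-w_Q|\le\theta s_Q$. A cluster has at most $k+1$ neurons. The balls of radius $s_Q/2$ around the centers $w_Q$ are disjoint, because two centers are at distance greater than both scales. Call a cluster *large* if $s_Q\ge s_0$, and *small* otherwise.

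**Lemma 4.2.** There is a deterministic family of at most $e^{H+O(N)}$ subsets $\mathcal U$ of the sphere, each of size at most $N\theta^{-C}$, with the following property. For every network, one of these sets contains, for each cluster $Q$, a point $u_Q$ with
$$|u_Q-w_Q|\le\theta\max(s_Q,s_0).$$

**Details: proof.** Fix a $1/P$-net of the sphere with at most $CP^d$ points, and fix a point $z_0$. The net has at most $(CP^d/m)^m=e^{H+O(N)}$ subsets $\mathcal Z$ of size at most $m$.

For each such subset, let $\mathcal U$ be the union of symmetric $\theta^nr$-nets of the balls of radius $r$ around the points of $\mathcal Z\cup\{z_0\}$, over all dyadic $r\in[1/P,2]$. Its size is at most $C(m+1)L\theta^{-nd}\le N\theta^{-C}$.

Given a network, go through the neurons with $r_i<1/2$ in order of increasing $r_i$. Select a neuron if its ball of radius $r_i$ is disjoint from those already selected. Each selected ball contains at least $n$ neurons, so at most $m$ are selected. Round their centers to the net to obtain $\mathcal Z$.

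If $r_i<1/2$, the ball of neuron $i$ meets a selected ball of radius at most $r_i$. So $w_i$ is within $2r_i+1/P$ of $\mathcal Z$. If $r_i=1/2$, then $w_i$ is within $4r_i$ of $z_0$. In both cases the distance from $w_i$ to $\mathcal U$ is at most
$$8\theta^n(r_i+1/P)\le16\theta^2s_i+8\theta^n/P\le\theta\max(s_i,s_0).\qquad∎$$

### 4.3 Moving a cluster

Let $Q$ be a large cluster, and abbreviate $w=w_Q$ and $s=s_Q$. For $i\in Q$ write $w_i=(w_i\cdot w)(w+sz_i)$, where $z_i\in w^\perp\cong\mathbb R^d$ and $|z_i|\le2\theta$. With $a_i=v_i(w_i\cdot w)^k$, the cluster computes
$$f_Q(x)=s^k\sum_{i\in Q}a_i\,\sigma(w\cdot x/s+z_i\cdot x).$$
Let $p_Q$ be the same expression with $\sigma(t)$ replaced by $t^k$. Using multi-indices $\beta$, define
$$M_Q=\max_{|\beta|\le k}\Big|\sum_{i\in Q}a_iz_i^\beta\Big|,\qquad e_Q=f_Q-p_Q\,\mathbf 1\{u_Q\cdot x>0\}.$$
Thus $e_Q$ is the error made by collapsing the cluster onto the grid point $u_Q$.

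**Lemma 4.3.** The function $e_Q$ vanishes outside $\Sigma(u_Q,2\theta s)$, and $|e_Q|\le Cs^kM_Q$.

**Details: proof.** Outside the slab, every $w_i\cdot x$ with $i\in Q$ has the sign of $u_Q\cdot x$, so $e_Q(x)=0$.

Inside it, the numbers $t_i=w\cdot x/s+z_i\cdot x$ lie in $[-1,1]$. There are at most $k+1$ of them, so a polynomial $\pi$ of degree at most $k$ interpolates $\sigma$ at these points. The weak derivatives of $\sigma$ up to order $k$ are bounded on $[-1,1]$, and hence so are its divided differences up to that order. By Newton's formula, $\pi$ can be taken with coefficients bounded by $C$.

Therefore $\sum_ia_i\sigma(t_i)=\sum_ia_i\pi(t_i)$ is a combination of the moments $\sum_ia_iz_i^\beta$, $|\beta|\le k$, with bounded coefficients. The same holds for $\sum_ia_it_i^k$. ∎

This is the step that fails for $k+2$ neurons, whose moments can all vanish while they form a ridge.

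### 4.4 Large clusters cannot cancel

Define the energy $\mathcal E=\sum_{Q\text{ large}}s_Q^{2k+1}M_Q^2$.

**Lemma 4.4.**

- (a) Every network satisfies $\mathcal E\le CL\|f\|_\rho^2$.
- (b) In case (2) of Theorem 2.1, with high probability every network satisfies $\mathcal E\le CN^{2k+2}\|f\|_P^2$.

**Details: proof of (a).** We use the following fact [Bac17, Appendix D]. Every spherical harmonic $\mathsf Y$ of degree $\ell$ satisfies
$$\int\sigma(w\cdot x)\mathsf Y(x)\,d\rho(x)=b_\ell\mathsf Y(w),$$
and for $\ell\equiv k+1\pmod 2$ one has $|b_\ell|\ge c(1+\ell)^{-\nu}$, where $\nu=k+(d+1)/2$.

Let $\psi$ be a smooth function of parity $(-1)^{k+1}$, with harmonic components $\psi_\ell$. Put $g=\sum_\ell\psi_\ell/b_\ell$, summing over degrees of that parity. The polynomial $p$ in (3) has the opposite parity, so
$$\sum_iv_i\psi(w_i)=\int fg\,d\rho\le\|f\|_\rho\|g\|_\rho.\tag{4}$$
Fix an integer $j\ge\nu/2$. For $0<r\le1$ we have $(1+\ell)^{2\nu}\le Cr^{-2\nu}(1+(r\ell)^{4j})$. With $\Delta$ the spherical Laplacian, this gives
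$$\|g\|_\rho^2\le Cr^{-2\nu}\big(\|\psi\|_\rho^2+r^{4j}\|\Delta^j\psi\|_\rho^2\big).\tag{5}$$

Fix a smooth cutoff $\chi$ that equals $1$ on $|z|\le1/4$ and is supported in $|z|<1/2$. For a large cluster $Q$, choose $\beta$ attaining $M_Q$. Near $w_Q$, define
$$\psi_Q(w')=\pm(w'\cdot w_Q)^kz^\beta\chi(z),\qquad\text{where }w'=(w'\cdot w_Q)(w_Q+s_Qz).$$
Extend it near $-w_Q$ with parity $(-1)^{k+1}$, and by zero elsewhere. Its support lies in the ball of radius $s_Q/2$ around $w_Q$, and its derivatives of order $q$ are $O(s_Q^{-q})$. With the appropriate sign, $\sum_iv_i\psi_Q(w_i)=M_Q$.

Let $\psi=\sum M_Q\psi_Q$ and $\mathcal M=\sum M_Q^2$, both summed over the large clusters with $r/2<s_Q\le r$. The supports are disjoint, so (5) gives
$$\|g\|_\rho^2\le Cr^{d-2\nu}\mathcal M=Cr^{-2k-1}\mathcal M .$$
The left side of (4) equals $\mathcal M$. Hence $r^{2k+1}\mathcal M\le C\|f\|_\rho^2$. Summing over the $O(L)$ dyadic values of $r$ proves (a). ∎

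**Details: proof of (b).** We use a consequence of the equivalence of norms. Consider a polynomial of bounded degree on a fixed interval, or a homogeneous one on a sphere. If it has a coefficient of modulus at least $M$, then its modulus is at least $cM$ on a set of measure at least $c$.

Fix a large cluster $Q$, with center $w$ and scale $s$. Let $\xi$ be uniform on the unit sphere of $w^\perp$, and consider $F(t)=s^{-k}f(\xi+stw)$. The coefficients of the polynomial
$$q_\xi(t)=\sum_{i\in Q}a_i(t+z_i\cdot\xi)^k$$
are homogeneous polynomials in $\xi$, whose own coefficients are positive integer multiples of the moments. So, with probability at least $c$, some coefficient of $q_\xi$ has modulus at least $cM_Q$.

For $i\notin Q$, the component of $w_i$ in $w^\perp$ has length at least $s/2$. Hence $\mathbb P(|w_i\cdot\xi|\le st_0)\le Ct_0$. Take $t_0=c'/N$ with $c'$ small. With probability at least $c/2$, the coefficient bound holds and no neuron outside $Q$ changes sign for $|t|\le t_0$.

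The neurons of $Q$ change sign only at $|t|\le2\theta<t_0/2$. For these $\xi$, therefore, $F$ equals a polynomial $F_\pm$ on each interval $\pm[t_0/2,t_0]$, and $F_+-F_-=q_\xi$. One of $F_\pm$ has a coefficient of modulus at least $cM_Q$. Rescaling its interval, we find that $|F|\ge cM_Qt_0^k$ on a set of length at least $ct_0$. Integrating over $\xi$ gives
$$\rho\{|f|\ge cs^kM_QN^{-k}\}\ge cs/N\ge cL^8N^7/P.\tag{6}$$

The sets $\{|f|\ge b\}$, with $f$ of the form (3) and $b\ge0$, cut out at most $\Pi=e^{CNL}$ subsets of any $2P$ points. Indeed, once the $N$ patterns are fixed, the values of $f\pm b$ are linear in $CN$ parameters. Writing $\rho_P$ for the empirical measure, the relative Vapnik–Chervonenkis inequality [AST93] states that
$$\mathbb P\Big(\sup_E\frac{\rho(E)-\rho_P(E)}{\sqrt{\rho(E)}}>t\Big)\le4\Pi\, e^{-Pt^2/4}.$$
So with high probability, all these sets with $\rho(E)\ge C'NL/P$ satisfy $\rho_P(E)\ge\rho(E)/2$.

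This applies to (6), and gives $\|f\|_P^2\ge cs^{2k+1}M_Q^2N^{-2k-1}$. Summing over at most $N$ clusters proves (b). ∎

### 4.5 The sharp bound

We now prove the upper bounds in Theorem 2.1(1) and (2). By Lemma 4.4, with high probability all the networks concerned satisfy $\mathcal E\le CLB^2\|f\|_P^2$.

With high probability, every slab $\Sigma(u,t)$ with $t\ge L/P$ contains at most $CPt$ inputs. This follows from Chernoff's bound and a union bound over a $1/P$-net and dyadic $t$. Since $\theta s_0\ge L/P$, Lemma 4.3 gives
$$\sum_{Q\text{ large}}|\mathbf e_Q|^2\le CP\theta\,\mathcal E\le CL^{-3}|\mathbf f|^2 .$$

The errors $\mathbf e_Q$ could still add coherently. We avoid this with Maurey's sampling argument [Pis81]. Mark each large cluster independently with probability $1/L$, let $\zeta_Q$ be the indicator of being marked, and put
$$\mathbf e=\sum_{Q\text{ large}}(1-L\zeta_Q)\,\mathbf e_Q .$$
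The terms are independent and centered, so $\mathbb E|\mathbf e|^2\le CL^{-2}|\mathbf f|^2$. By Markov's inequality, some outcome has at most $3N/L$ marked clusters and $|\mathbf e|\le C|\mathbf f|/L$. For this outcome,
$$\mathbf g=\mathbf f-\mathbf e=\mathbf p+\sum_{Q\text{ small}}\mathbf f_Q+\sum_{Q\text{ large}}\mathbf p_Q\mathbf 1_{A_{u_Q}}+L\sum_{Q\text{ marked}}\mathbf e_Q,$$
where $f_Q$ denotes the sum of the neurons of $Q$ for small clusters too.

Thus $\mathbf g\in V(\mathcal A)$ for a set $\mathcal A$ of at most $2N$ patterns, specified in three steps.

1. Choose the grid $\mathcal U$ of Lemma 4.2. There are at most $e^{H+O(N)}$ choices.
2. Choose at most $N$ patterns $A_{w'}$ with $w'$ within $2\theta s_0$ of $\mathcal U$. These cover the neurons of small clusters and the points $u_Q$. Near a given $u\in\mathcal U$, only the at most $C/\theta$ inputs in $\Sigma(u,2\theta s_0)$ can change side. So there are at most $N\theta^{-C}$ candidate patterns, and at most $(e\theta^{-C})^N=e^{o(NL)}$ choices.
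3. Choose at most $3(k+1)N/L$ arbitrary patterns for the marked clusters. There are $e^{O(N)}$ choices.

This gives at most $e^{(1+o(1))H}$ subspaces, and their list depends only on $X$. The vector $\mathbf e$ is of the kind covered by (2). By Lemma 4.1, with high probability all the networks concerned satisfy
$$|\langle y,\mathbf f\rangle|\le(1+o(1))\sqrt{\Psi(H)}\,|\mathbf g|+C\sqrt H\,|\mathbf e|\le(1+o(1))\sqrt{\Psi(H)}\,|\mathbf f| .$$
When $N=P^{o(1)}$ we have $\Psi(H)=(2+o(1))dmL$. Together with Proposition 3.1, this proves Theorem 2.1. ∎

## 5 Back to the proportional regime

### 5.1 The limiting curve

In the setting of Corollary 2.2,
$$H/P\to\frac{D-2}{n\kappa},\qquad \frac{N\log(P^d/N)}P\to\frac{D-2}\kappa.$$
The claim about the unconstrained infimum is then Theorem 2.1(3).

The best multiple of a network in $\mathcal F_2$ has $\|f\|_P^2\le|y|^2/P$, and hence $\epsilon_g\le5+o(1)$. So the curve is attained under the constraint $\epsilon_g\le\Lambda$.

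Conversely, suppose that $\epsilon_g(f)\le\Lambda$. If $\|f\|_P\le1/L$, then $\epsilon_t(f)\ge1-o(1)$. Otherwise $f\in\mathcal F_B$ with $B=L\sqrt\Lambda$, and Theorem 2.1(1) applies. This proves Corollary 2.2. ∎

### 5.2 Vanishing error at fixed $\alpha$

For spherical inputs and activation $\sigma$, use only $\lfloor P/(\kappa L)\rfloor$ neurons, apply Proposition 3.1, and let $\kappa\to0$.

For $\operatorname{erf}$, use the ridges with $k=0$. On the inputs, each is a limit of functions $\frac12[\operatorname{erf}(aw\cdot x)-\operatorname{erf}(aw'\cdot x)]$ as $a\to\infty$. These ridges depend only on the direction of $x$, so both input distributions are covered.

**Details: Gaussian inputs with activation $\sigma$.** Write $f(x_\mu)=\omega_\mu f(\hat x_\mu)$, where $\hat x_\mu=x_\mu/|x_\mu|$ and $\omega_\mu=|x_\mu|^k$. Choose $M$ so that, with high probability, at most $N/(2n)$ indices have $\omega_\mu\notin[1/M,M]$. Set $a_\mu=0$ at these exceptional indices and $a_\mu=1/(M\omega_\mu)\le1$ elsewhere.

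With an independent $z\sim\mathcal N(0,I_P)$, define
$$y^\pm_\mu=a_\mu y_\mu\pm(1-a_\mu^2)^{1/2}z_\mu .$$
Each of $y^\pm$ is standard Gaussian and independent of the directions $\hat x_\mu$. By the spherical case, networks $f^\pm$ with at most $N/4$ neurons fit them with error $o(1)$. Then $M(f^++f^-)/2$ has total squared error $o(P)$ on the nonexceptional examples.

Each exceptional example is corrected exactly with $n$ further neurons. Choose $w$ orthogonal to $x_\mu$ and to no other input. Take the difference of order $k+1$ over the weights $w+(\frac12-j)t\hat x_\mu$, for $0\le j\le k+1$. For small $t>0$ it is nonzero at $x_\mu$ and zero at every other input. This proves Corollary 2.3. ∎

### 5.3 The generalization gap

In Corollary 2.4(a), every network has test error at least $\varsigma^2$. Two ReLUs reproduce the linear teacher, and the other $N-2$ can be spent on the noise. By Proposition 3.1 and nonnegativity of the gain, the expected training error of $\hat f$ is at most
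$$\varsigma^2\big(1-(1-o(1))\Psi(H)/P\big)+1/P,$$
where $H$ is computed for width $N-2$. Since $H=o(P)$, we have $\Psi(H)=(2-o(1))H$. This proves (a).

For (b), let the teacher be the increasing function of $|x|$ that makes the label standard normal. The labels are then independent of the directions of the inputs. The teacher is even and every erf network is odd, so the test error is at least $1$. Proposition 3.1 with $k=0$, transferred to erf as in Section 5.2, bounds the expected training error by $1-(2-o(1))H/P$. This proves (b). ∎

The thesis already excludes from its bound networks that interpolate random labels. The examples above are of a different kind. They have $P\gg ND$, the noise component that they need to fit is a vanishing fraction of the total, and $\hat f$ can be chosen with an exactly optimal last layer. The extra logarithm comes from choosing the hidden weights after seeing the training set.

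## 6 Discussion and perspectives

In fixed dimension $D\ge3$, the optimal training error on random labels has no nontrivial limit as a function of $P/N$. Its scaling variable is $P/(N\log N)$, and for tame networks the limit is Shannon's Gaussian rate–distortion curve with $k+2$ neurons per codeword component. Likewise, no constant in place of $2$, even one depending on $D$, extends the mean-field bound on the gap to all globally trained networks.

The results have the following limitations.

1. **Networks that are not tame.** For polynomially large widths, the unrestricted exponent is determined only up to the factor $k+2$. At fixed $\kappa$, any sequence of networks that beats the curve by a constant has a generalization error that is not $P^{o(1)}$. We do not know whether such networks exist.
2. **Global optimization.** The construction is an existence proof. It does not show that gradient or Langevin dynamics finds thin ridges.
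3. **Fixed dimension.** The constants depend on $D$, and the estimates discard powers of $\log P$. The theorems therefore do not conflict with the finite simulations of [Ari25] at $D=50$. They show that the collapse seen there cannot describe the limit of the global optimum.
4. **Architecture and inputs.** The sharp constants are proved for normalized inputs and homogeneous activations without biases. For erf and for Gaussian inputs we prove only Corollaries 2.3 and 2.4(b).
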